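# A Sharp Cubic Law for Coherent Guaranteed Cost Control of Uncertain Quantum Systems with Few Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper finds, to leading order, the best guaranteed cost in the coherent control problem of Xiang, Petersen and Dong when the number $n$ of modes grows and the number $m$ of fields is fixed. All modes are subject to a constant quadratic Hamiltonian perturbation of norm at most $2/\gamma$. The controller is a constant quadratic Hamiltonian, penalized with weight $\rho$. If the system matrices, the state weight and its inverse are bounded uniformly in $n$, then no controller guarantees a cost below $(1-o(1))\,16\rho n^3/(3\gamma^2m^2)$. Explicit controllers attain this value when the fields are uniformly nondegenerate loss channels. For finite $n$ divisible by $m$ and equal loss rates, we also find the least norm of a robustly stable closed loop Hamiltonian in the weak damping limit.

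## I. INTRODUCTION

Coherent control acts on a quantum system without measuring it, and its robustness has been studied by $H^\infty$ and small gain methods [4], [5]. Xiang, Petersen and Dong [1] brought guaranteed cost control to this setting. They add a quadratic Hamiltonian with matrix $K$ to an uncertain linear quantum system, weight the state by $R+\rho K^2$, and bound the cost through a linear matrix inequality (LMI). A Popov version appears in [2], and controllers with their own modes and fields appear in [3].

These are sufficient conditions, which leave open how small a guaranteed cost can be. Moreover, the design LMIs of [1], [2] have no solution when there are fewer fields than modes, as in a multimode resonator with one lossy port (Remark 1). Such a system can still be stabilized by mixing damped and undamped modes. This is stabilization by rotation [6], and Damm and Faßbender [7] showed that the rotation can be chosen Hamiltonian. Their result concerns a known system and sufficiently high gain. We know of no earlier result giving the cost of this mixing under uncertainty.

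We determine that cost for constant quadratic perturbations acting on all modes. For fixed $m$, uniformly bounded data and uniformly nondegenerate loss channels, the optimal guaranteed cost is

$$
\mathcal J^*=(1+o(1))\,\frac{16\rho\,n^3}{3\gamma^2m^2}\qquad(n\to\infty).\tag{1}
$$

The leading term does not depend on the loss rates. The lower bound also holds for amplifying couplings, and it allows the controller arbitrary squeezing. It concerns the true worst-case cost, so no refinement of the analysis in [1] can go below it.

The mechanism is that a perturbation can move almost every closed loop frequency close to a lattice of spacing just below $4/\gamma$. If $m+1$ frequencies meet, some combination of their modes has no net damping, much as for dark modes [8]. The frequencies must therefore be spread widely. Frequency collisions are central to Krein's stability theory [9], and [10] constructs small Hamiltonian perturbations that cause them. Here almost all frequencies must be moved at once, in a damped system that may be far from normal.

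Section II describes the model, and Section III constructs the perturbations. Section IV proves the lower bounds, and Section V gives matching controllers. Section VI applies the results to the amplifier of [1], and Section VII concludes.

## II. QUANTUM SYSTEMS

We use the $(S,L,H)$ model of [1], with $S=I$ and vacuum inputs. Let $a$ be a vector of $n$ annihilation operators, and let $\breve a$ be $a$ stacked above $a^\#$. The Hamiltonian and the vector of $m\ge1$ coupling operators are

$$
H=\tfrac12\breve a^\dagger(M+\Delta+K)\breve a,\qquad L=N_1a+N_2a^\#.
$$

The Hermitian matrices $M$, $\Delta$ and $K$ describe the nominal system, the perturbation and the controller. They and the weight $R>0$ have the same block form as

$$
N=\begin{bmatrix}N_1&N_2\\N_2^\#&N_1^\#\end{bmatrix}.
$$

The perturbation is constant and satisfies

$$
\|\Delta\|\le\eta:=2/\gamma .
$$

This is the class $\mathcal W_2$ of [1] with $E=I$, as in the example there. For $\rho>0$, the cost is

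$$
\mathcal J(K,\Delta)=\limsup_{T\to\infty}\frac1T\int_0^T\langle\breve a^\dagger(R+\rho K^2)\breve a\rangle\,dt .
$$

The unitary change to position and momentum coordinates makes all these matrices real, and we keep their names. Then $K$ is an arbitrary real symmetric matrix, and $\Delta$ is an arbitrary real symmetric matrix of norm at most $\eta$. Write $\Omega=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$, of size $2n$ or $2m$ as required. The drift and noise matrices are

$$
F_\Delta=X_\Delta+G,\quad X_\Delta=\Omega(M+K+\Delta),\quad G=\tfrac12\Omega N^T\Omega N,\quad B=\Omega N^T .
$$

Call $K$ *robustly stabilizing* if $F_\Delta$ is Hurwitz whenever $\|\Delta\|\le\eta$. Any cost bound valid for all initial states requires this, since the mean evolves by $F_\Delta$. When $F_\Delta$ is Hurwitz, the generator identities of [1, Lemma 3] give

$$
\mathcal J(K,\Delta)=\tfrac12\operatorname{Tr}\big((R+\rho K^2)\Pi\big),\qquad F_\Delta\Pi+\Pi F_\Delta^T+BB^T=0.\tag{2}
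$$

The vacuum has $\Pi=I$. The optimal guaranteed cost is

$$
\mathcal J^*=\inf_K\sup_{\|\Delta\|\le\eta}\mathcal J(K,\Delta),
$$

where $K$ is robustly stabilizing and $\inf\emptyset=\infty$.

**Lemma 1.** *We have*

$$
F_\Delta\Omega+\Omega F_\Delta^T+B\Omega B^T=0.\tag{3}
$$

*If $F_\Delta$ is Hurwitz, then $\Pi>0$, $\|\Pi^{-1/2}\Omega\Pi^{-1/2}\|\le1$ and $\Omega\Pi^{-1}\Omega^T\le\Pi$.*

*Proof:* Identity (3) follows by substitution. Thus $\Pi\pm i\Omega$ solves the Lyapunov equation with source $B(I\pm i\Omega)B^T\ge0$, so $\Pi\pm i\Omega\ge0$. A real null vector of $\Pi$ would then be a null vector of $\Omega$, so $\Pi>0$. The norm bound follows by congruence, and it is equivalent to the last inequality. $\square$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. We use Weyl's inequalities [11, Ch. II]. If the eigenvalues $\lambda_j$ and singular values $s_j$ of a square matrix are ordered by decreasing modulus, then

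$$
\prod_{j\le k}|\lambda_j|\le\prod_{j\le k}s_j\quad\text{for every }k,\qquad\sum_j|\lambda_j|\le\sum_js_j.\tag{4}
$$

## III. PERTURBATIONS OF THE HAMILTONIAN

### A. Destabilizing Perturbations

Call $x\in\mathbb C^{2n}$ *neutral* if $x^\dagger N^T\Omega Nx=0$. Real vectors and vectors in $\ker N$ are neutral. For real $t$ and $\omega$,

$$
\Omega^T(X_\Delta+tG-i\omega I)=(M+K+\Delta+i\omega\Omega)+\tfrac t2N^T\Omega N.\tag{5}
$$

The first term is Hermitian and the second is skew-Hermitian. Hence, for $t\ne0$, every eigenvector of $X_\Delta+tG$ with an imaginary eigenvalue is neutral.

Since perturbations must be real, we need the following condition on a pair $x,y\in\mathbb C^{2n}$:

$$
|\operatorname{Re}(\alpha y)|\le\varepsilon\,|\operatorname{Re}(\alpha x)|\quad\text{for all }\alpha\in\mathbb C.\tag{6}
$$

**Lemma 2.**

*(a) If (6) holds and $x^\dagger y$ is real, then $\Delta'x=y$ for some real symmetric $\Delta'$ with $\|\Delta'\|\le\varepsilon$.*

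*(b) Let $K$ be robustly stabilizing, $\|\Delta\|+\varepsilon\le\eta$ and $\omega\in\mathbb R$. Then no neutral $x\ne0$ satisfies (6) with $y=(F_\Delta-i\omega I)x$.*

*(c) Every complex subspace of dimension $m+1$ contains a nonzero neutral vector.*

*Proof:* (a) By (6), the map $\operatorname{Re}(\alpha x)\mapsto\operatorname{Re}(\alpha y)$ is well defined on a real subspace and has norm at most $\varepsilon$. It is symmetric there because $\operatorname{Im}x^\dagger y=0$. Krein's extension theorem states that a symmetric map defined on a subspace has a self-adjoint extension of the same norm; see [12]. Taking the real part makes the extension real.

(b) By (5), $x^\dagger\Omega^Ty$ is real. Part (a) would give $\Delta'x=-\Omega^Ty$, and then $F_{\Delta+\Delta'}x=i\omega x$.

(c) The Hermitian matrix $iN^T\Omega N$ has at most $m$ eigenvalues of each sign. Its form therefore cannot be definite on such a subspace. $\square$

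### B. Perturbations That Move the Frequencies

Let $D_\Delta$ denote either $X_\Delta$ or $F_\Delta$. Suppose that its spectrum lies in the closed left half plane for $\|\Delta\|\le b/2$. For a smooth, even, real, $b$-periodic function

$$
\phi(\omega)=\sum_{k\ge0}\hat\phi_k\cos(t_k\omega),\qquad t_k=2\pi k/b,
$$

define $\Phi_\phi(\Delta)=\sum_k\hat\phi_k\operatorname{Tr}e^{t_kD_\Delta}$. The exponentials grow at most polynomially in $k$, uniformly on the ball, so we may differentiate termwise. The gradient among symmetric matrices is

$$
\nabla\Phi_\phi=\tfrac12\sum_k\hat\phi_kt_k\big(e^{t_kD_\Delta}\Omega-\Omega e^{t_kD_\Delta^T}\big).\tag{7}
$$

**Lemma 3.** *Let $\beta\ge0$. Suppose that for each $\|\Delta\|\le b/2$ there are real numbers $\omega_1(\Delta),\dots,\omega_{2n}(\Delta)$ such that, for every $\phi$ as above,*

$$
\Big|\Phi_\phi-\sum_j\phi(\omega_j)\Big|\le\beta\|\phi\|_{C^4},\qquad
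\|\nabla\Phi_\phi\|_1\ge\sum_j|\phi'(\omega_j)|-\beta\|\phi\|_{C^4}.\tag{8}
$$

*Let $0<r<\min(1,b/8)$, and let $\nu$ count the indices with $\operatorname{dist}(\omega_j(0),b(\mathbb Z+\frac12))<2r$. Then there is a $\Delta$ with $\|\Delta\|\le b/2$ for which*

$$
\#\{j:\operatorname{dist}(\omega_j(\Delta),b\mathbb Z)\ge2r\}\le\nu+\tfrac12+C_0(1+b)\beta r^{-5},
$$

*where $C_0$ is an absolute constant.*

*Proof:* Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $r\le\ell\le b/2-2r$, put

$$
\phi_\ell(\omega)=\chi\Big(\frac{\operatorname{dist}(\omega,b\mathbb Z)-\ell}{r}\Big).
$$

This function is constant near the corners of the distance function. Thus $\phi_\ell$ and $\partial_\ell\phi_\ell=|\phi_\ell'|$ are smooth, even and periodic, with $C^4$ norms $O(r^{-5})$.

Decrease $\ell$ at unit speed from $b/2-2r$ to $r$. At the same time, starting from $\Delta=0$, solve

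$$
\dot\Delta=\tanh\big(2nb\,\nabla\Phi_{\phi_\ell}(\Delta)\big).
$$

The right side is continuous and symmetric, with norm at most one. A solution therefore exists throughout and stays in the ball. Since $s\tanh(\theta s)\ge|s|-1/\theta$ for $\theta>0$, (8) gives

$$
\frac{d}{dt}\Phi_{\phi_\ell}(\Delta)\ge\|\nabla\Phi_{\phi_\ell}\|_1-\frac1b-\Phi_{\partial_\ell\phi_\ell}\ge-\frac1b-O(\beta r^{-5}).
$$

Initially $\sum_j\phi_\ell(\omega_j)\ge2n-\nu$. Integrate over a time less than $b/2$ and use (8) at both ends. At the final point,

$$
\sum_j\phi_r(\omega_j)\ge2n-\nu-\tfrac12-C_0(1+b)\beta r^{-5}.
$$

The claim follows because $\phi_r\le1$ and $\phi_r$ vanishes at distance $2r$ or more from $b\mathbb Z$. $\square$

## IV. PERFORMANCE ANALYSIS

The first lower bound holds for every $n$, but it requires the uncertainty to exceed the damping. The second is asymptotic and has no such requirement.

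### A. Controller Strength

**Theorem 1.** *Suppose that $\eta_0:=\eta-\|G\|>0$. Every robustly stabilizing $K$ satisfies*

$$
\|M+K\|\ge\big(2\lceil n/m\rceil-1\big)\,\eta_0 .
$$

*Proof:* Let $\|\Delta\|\le\eta_0$ and $0\le t\le1$. If $(X_\Delta+tG)x=i\omega x$ with $x\neq0$, then $y=(F_\Delta-i\omega I)x=(1-t)Gx$ satisfies (6) with $\varepsilon=\|G\|$. By Lemma 2(b), $x$ is not neutral.

For $t>0$ this contradicts (5), so $X_\Delta+tG$ has no imaginary eigenvalue. By continuity from $t=1$, it is Hurwitz for $0<t\le1$. Letting $t\to0$ and using $\operatorname{Tr}X_\Delta=0$ shows that $X_\Delta$ has purely imaginary spectrum.

For $t=0$, the same observation shows that $X_\Delta$ has no neutral eigenvector. Hence it is nonsingular, and its eigenspaces have dimension at most $m$.

If $\|\Delta\|<\eta_0$, then $X_\Delta$ is also diagonalizable. Otherwise some eigenvector has the form $x=(X_\Delta-i\omega I)x'$, with $i\omega$ its eigenvalue. Since $\Omega^T(X_\Delta-i\omega I)$ is Hermitian, this implies $x^\dagger\Omega^Tx=0$. For small $\varepsilon>0$, Lemma 2(a) gives $\Delta'x=\varepsilon\Omega^Tx$ with $\|\Delta'\|\le\varepsilon$. Then $X_{\Delta+\Delta'}$ has the eigenvalue $\varepsilon+i\omega$, which is impossible.

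Write the eigenvalues of $X_\Delta$ as $i\omega_j(\Delta)$. Choose $0<b<2\eta_0$ such that no $\omega_j(0)$ lies in $b(\mathbb Z+\frac12)$. This excludes only countably many $b$. For $D_\Delta=X_\Delta$, the identity $\Omega X_\Delta^T=-X_\Delta\Omega$ gives

$$
\Phi_\phi=\sum_j\phi(\omega_j),\qquad\nabla\Phi_\phi\,\Omega^T=\sum_k\hat\phi_kt_k\sinh(t_kX_\Delta).
$$

The last matrix has eigenvalues $-i\phi'(\omega_j)$. By (4), condition (8) holds with $\beta=0$.

Apply Lemma 3 and let $r\to0$. By compactness, there is a $\Delta$ with $\|\Delta\|\le b/2$ for which all $\omega_j(\Delta)$ lie in $b\mathbb Z$. Exactly $n$ of them are positive, and each value occurs at most $m$ times. Therefore

$$
b\lceil n/m\rceil\le\|X_\Delta\|\le\|M+K\|+b/2 .
$$

Let $b$ tend to $2\eta_0$. $\square$

### B. Guaranteed Cost

**Theorem 2.** *Fix $m$, $\gamma$, $\rho$ and $c\ge1$. Uniformly over systems with*

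$$
\|M\|\le c,\qquad\|N\|\le c,\qquad c^{-1}I\le R\le cI,\tag{9}
$$

*we have, as $n\to\infty$,*

$$
\mathcal J^*\ge(1-o(1))\,\frac{4\rho\eta^2n^3}{3m^2}.
$$

The proof rests on two lemmas. Fix $0<\varepsilon<\eta/4$. Below, $C$ denotes constants depending only on $m,\gamma,\rho,c,\varepsilon$. It suffices to consider a robustly stabilizing $K$ with

$$
\sup_{\|\Delta\|\le\eta}\mathcal J(K,\Delta)\le\frac{4\rho\eta^2n^3}{3m^2}.\tag{10}
$$

For $\|\Delta\|\le\eta-\varepsilon$, write $F=F_\Delta$ and set

$$
\tilde F=\Pi^{-1/2}F\Pi^{1/2},\qquad\tilde B=\Pi^{-1/2}B,\qquad\tilde\Omega=\Pi^{-1/2}\Omega\Pi^{-1/2}.
$$

By (2), $\tilde F=A-\frac12\tilde B\tilde B^T$ with $A$ real and skew-symmetric. Choose an orthonormal basis of $\mathbb C^{2n}$ with $Ae_j=i\omega_je_j$, and define

$$
x_j=\Pi^{1/2}e_j,\quad z_j=\Pi^{-1/2}e_j,\quad p_j=|x_j|^2+|z_j|^2,\quad d_j=|\tilde B^Te_j|^2 .
$$

Thus $p_j$ measures the conditioning of mode $j$, and $d_j$ measures its damping. We have $z_j^\dagger x_j=1$, so $p_j\ge2$. Also,

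$$
|Fx_j-i\omega_jx_j|=\tfrac12|B\tilde B^Te_j|\le C\sqrt{d_j}.\tag{11}
$$

**Lemma 4.** *Under (9) and (10), for $n\ge2$ and $W\ge1$,*

$$
\sum_jd_j\le C,\qquad\sum_j(1+\omega_j^2)p_j\le Cn^3,\qquad\#\{j:|\omega_j|\le W\}\le CW\log n.
$$

*Proof:* First, $\sum_jd_j=-2\operatorname{Tr}F=-2\operatorname{Tr}G\le C$. In particular, $\|\tilde F-A\|_1\le C$.

Next, (2), (10) and Lemma 1 give

$$
\operatorname{Tr}\Pi^{-1}\le\operatorname{Tr}\Pi\le Cn^3,\qquad
\|K\Omega\Pi^{-1/2}\|_F^2\le\|K\Pi^{1/2}\|_F^2\le Cn^3.\tag{12}
$$

We have $\Pi^{1/2}\tilde F=F\Pi^{1/2}$, $\Pi^{-1/2}\tilde F^T=F^T\Pi^{-1/2}$ and $\|F-\Omega K\|\le C$. Hence

$$
\sum_j\omega_j^2p_j=\|\Pi^{1/2}A\|_F^2+\|\Pi^{-1/2}A\|_F^2\le Cn^3 .
$$

Together with (12), this proves the second bound.

For the third, we claim that $F-i\omega I$ has at most $2m+1$ singular values in $[0,\varepsilon]$, for each real $\omega$. Otherwise $y=(F-i\omega I)x$ satisfies $|y|\le\varepsilon|x|$ on a two-dimensional complex subspace of $\ker N$. The complex quadratic form $y^Ty-\varepsilon^2x^Tx$ vanishes at some $x\ne0$ in that subspace. Since

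$$
2|\operatorname{Re}(\alpha y)|^2=|\alpha|^2|y|^2+\operatorname{Re}(\alpha^2y^Ty),
$$

this $x$ satisfies (6), contrary to Lemma 2(b).

Put $s=i\omega+\varepsilon/8$. By the claim, all but $2m+1$ singular values of $(sI-F)^{-1}$ are at most $8/(7\varepsilon)$. The others are at most $Cn^3$, by (12) and $\tilde F+\tilde F^T\le0$. If $k$ eigenvalues of $F$ lie within $\varepsilon/2$ of $s$, then (4) gives

$$
(2/\varepsilon)^k\le(Cn^3)^{2m+1}\big(8/(7\varepsilon)\big)^k,
$$

so $k\le C\log n$. At most $C$ eigenvalues have real part below $-\varepsilon/8$, because $F$ is Hurwitz and $|\operatorname{Tr}F|\le C$. Covering the remaining strip by these discs, we find at most $CW\log n$ eigenvalues with $|\operatorname{Im}\lambda|\le W$.

Finally, we compare these eigenvalues with the $\omega_j$, as in [13]. Take a Schur form $\Lambda+U$ of $\tilde F$, with $U$ strictly triangular. In that basis, $A=i\operatorname{Im}\Lambda+\frac12(U-U^\dagger)$, and

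$$
\|U-U^\dagger\|_F=\|U+U^\dagger\|_F\le\|\tilde F+\tilde F^T\|_F\le C .
$$

Thus the ordered $\omega_j$ differ from the ordered $\operatorname{Im}\lambda_j$ by at most $C$. $\square$

**Lemma 5.** *Under (9) and (10), let $n\ge2$ and $\eta\le b\le2(\eta-\varepsilon)$. Then (8) holds for $D_\Delta=F_\Delta$ and the above $\omega_j$, with $\beta=Cn^{3/4}\log^2n$.*

*Proof:* Normalize $\|\phi\|_{C^4}=1$, so that $\sum_k(1+t_k^2)|\hat\phi_k|\le C$. Both $\tilde F$ and $A$ generate contractions, so Duhamel's formula gives

$$
\|e^{t\tilde F}-e^{tA}\|_1\le Ct\qquad(t\ge0).\tag{13}
$$

Taking traces proves the first inequality in (8).

By (3), $\tilde F\tilde\Omega+\tilde\Omega\tilde F^T=-\tilde B\Omega\tilde B^T$. Since $\|\tilde\Omega\|\le1$, it follows that $\|A\tilde\Omega-\tilde\Omega A\|_1\le C$. Hence $\|\tilde\Omega e^{-tA}-e^{-tA}\tilde\Omega\|_1\le Ct$. Substituting this and (13) into (7) gives

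$$
\nabla\Phi_\phi=\Pi^{1/2}Y\Pi^{-1/2}\Omega+\Pi^{1/2}Z\Pi^{1/2},\tag{14}
$$

where $Y=\sum_k\hat\phi_kt_k\sinh(t_kA)$ and $\|Z\|_1\le C$. The matrix $Y$ is normal, with eigenvalues $-i\phi'(\omega_j)$.

We show that the last term of (14) is small apart from a matrix of low rank. Let $W=\lceil n^{3/4}\rceil$, and let $Q$ project onto the $e_j$ with $|\omega_j|\le W$. Lemma 4 gives

$$
\operatorname{rank}Q\le CW\log n,\qquad\|\Pi^{1/2}(I-Q)\|_F^2\le Cn^3/W^2 .
$$

Removing the $W$ largest singular values from $\Pi^{1/2}(I-Q)$ leaves a matrix $V$ with $\|V\|^2\le Cn^3/W^3$. Thus $\|VZV\|_1\le Cn^{3/4}$, while $\Pi^{1/2}Z\Pi^{1/2}-VZV$ has rank $k_0\le Cn^{3/4}\log n$. If $s_j$ are the singular values of $\Pi^{1/2}Y\Pi^{-1/2}$, we obtain

$$
\|\nabla\Phi_\phi\|_1\ge\sum_{j>k_0}s_j-Cn^{3/4}.\tag{15}
$$

Let $1\ge y_1\ge y_2\ge\cdots$ be the nonzero numbers among the $|\phi'(\omega_j)|$. By (4), every partial sum of $\log(s_j/y_j)$ is nonnegative. Summation by parts gives $\sum_jy_j\log(s_j/y_j)\ge0$. Hence the numbers

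$$
h_j=y_j+y_j\log(s_j/y_j)
$$

satisfy $\sum_jh_j\ge\sum_jy_j$. Each satisfies $h_j\le s_j$. Each also satisfies $h_j\le C\log n$, since $s_1\le Cn^3$ by (12). Use the first bound for $j>k_0$ and the second for $j\le k_0$ to get

$$
\sum_{j>k_0}s_j\ge\sum_j|\phi'(\omega_j)|-Ck_0\log n .
$$

With (15), this proves the second inequality in (8). $\square$

*Proof of Theorem 2:* Put $r=\log^{-5}n$ and let $n$ be large.

*Step 1: Moving the frequencies.* For fixed $\omega$, the set of $b\in[\eta,2\eta]$ with $\operatorname{dist}(\omega,b(\mathbb Z+\frac12))<2r$ has measure at most $Cr$. Indeed, the condition $\big||\omega|-(k+\frac12)b\big|<2r$, with $k\ge0$, defines an interval of length $4r/(k+\frac12)$. The values of $k+\frac12$ that occur are within a factor of three of each other, so these lengths sum to at most $Cr$.

By averaging, some $b\in[2\eta-4\varepsilon,2\eta-2\varepsilon]$ has $\nu\le Crn$ in Lemma 3. Lemmas 3 and 5 now give a $\Delta$ with $\|\Delta\|\le\eta-\varepsilon$ for which all but $o(n)$ of the $\omega_j$ are within $2r$ of $b\mathbb Z$. Fix this $\Delta$.

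Call $j$ *good* if $\omega_j$ is within $2r$ of a nonzero point of $b\mathbb Z$, and

$$
p_j\le\log^4n,\qquad d_j\le n^{-1/2}.
$$

By Lemma 4, at most $C\log n$ frequencies are within $2r$ of zero, and at most $C\sqrt n$ indices violate the bound on $d_j$. With $W=n\log^{-4/3}n$, the number violating the bound on $p_j$ is at most

$$
CW\log n+\frac{Cn^3}{W^2\log^4n}=o(n).
$$

Thus $2n-o(n)$ indices are good.

*Step 2: At most $m$ good indices share a lattice point.* Suppose that $m+1$ of them share $\omega\ne0$. By Lemma 2(c), some combination $x=\sum\alpha_jx_j$ over these indices is neutral, with $\sum|\alpha_j|^2=1$. Put $e=\sum\alpha_je_j$ and $z=\Pi^{-1/2}e$.

The vectors $e$ and $\bar e$ belong to frequencies of $A$ of opposite signs. Hence $z^Tx=e^Te=0$, while $z^\dagger x=1$. It follows that $z^\dagger\operatorname{Re}(\alpha x)=\alpha/2$, and so

$$
|\operatorname{Re}(\alpha x)|\ge\frac{|\alpha|}{2|z|}\ge\frac{|\alpha|}{C\log^2n}.
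$$

On the other hand, (11) gives

$$
|(F-i\omega I)x|\le C(r\log^2n+n^{-1/4})=o(\log^{-2}n).
$$

For large $n$, condition (6) holds, contrary to Lemma 2(b).

*Step 3: The cost.* By (12),

$$
\operatorname{Tr}(K\Pi K)=\sum_j|Kx_j|^2\ge\sum_j|Kx_j|\,|K\Omega z_j| .
$$

By (11), $|\Omega Kx_j-i\omega_jx_j|\le C(|x_j|+1)$. Using $z_j^\dagger x_j=1$, we get

$$
|Kx_j|\ge|x_j|(|\omega_j|-Cp_j),\qquad
|K\Omega z_j|\,|x_j|\ge|z_j^\dagger\Omega Kx_j|\ge|\omega_j|-Cp_j .
$$

Consequently,

$$
\mathcal J(K,\Delta)\ge\frac\rho2\sum_{j\text{ good}}\big(|\omega_j|-C\log^4n\big)_+^2 .
$$

By Step 2, this sum is asymptotically no smaller than the one obtained by placing $m$ frequencies at each of $\pm b,\pm2b,\dots$, up to $(1-o(1))bn/m$. Therefore

$$
\mathcal J(K,\Delta)\ge(1-o(1))\,\frac{\rho b^2n^3}{3m^2}.
$$

Since $b\ge2\eta-4\varepsilon$ and $\varepsilon$ is arbitrary, the theorem follows. $\square$

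## V. COHERENT GUARANTEED COST CONTROLLER DESIGN

Suppose now that $N_2=0$ and $N_1$ has rank $m$. Then $G=-\frac12N^TN$ and $BB^T=N^TN$. After a unitary change of modes, $L$ is an invertible linear function of $a_1,\dots,a_m$. This change preserves the uncertainty class and (9).

Divide the modes into $m$ groups of size $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$, with $a_l$ in group $l$. In a group of size $k$, choose orthonormal modes $f_{l1},\dots,f_{lk}$ such that $a_l=k^{-1/2}\sum_jf_{lj}$. Let $K_0$ be the matrix of the Hamiltonian

$$
\sum_{l,j}(\omega_0+jb)\,f_{lj}^\dagger f_{lj},\qquad\text{and set }K=K_0-M.\tag{16}
$$

Thus each port is coupled equally to a set of equally spaced frequencies. The matrix $K_0$ commutes with $\Omega$, so $X_0=\Omega K_0$ is skew-symmetric.

Both designs use the following form of Wirtinger's inequality. A related link between spectral spacing and variance appears in [14].

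**Lemma 6.** *For a finitely supported sequence of complex vectors $(u_j)_{j\in\mathbb Z}$, $b>0$ and $\omega\in\mathbb R$,*

$$
\frac b2\Big(\sum_j|u_j|^2\Big)^{1/2}\le\Big(\sum_j(jb-\omega)^2|u_j|^2\Big)^{1/2}+b\Big|\sum_ju_j\Big| .
$$

*Proof:* If $\sum_ju_j=0$, then $f(t)=\sum_ju_je^{i(jb-\omega)t}$ vanishes at both ends of $[0,2\pi/b]$. Wirtinger's inequality gives $\|f'\|_{L^2}\ge(b/2)\|f\|_{L^2}$ on this interval. By orthogonality, this is the claim.

In general, subtract $\sum_ju_j$ from an entry whose index $j_0$ satisfies $|j_0b-\omega|\le b/2$. Then use the first case and the triangle inequality. $\square$

### A. Controller Strength

**Theorem 3.** *Let $m$ divide $n$, and let $L=\sqrt\kappa\,(a_1,\dots,a_m)^T$ with $\kappa>0$. If $b>2\eta+\kappa$ and $\omega_0=-b/2$, then (16) is robustly stabilizing. Consequently, the infimum over robustly stabilizing $K$ satisfies*

$$
\Big(\frac{2n}m-1\Big)\Big(\eta-\frac\kappa2\Big)\le\inf_K\|M+K\|\le\Big(\frac{2n}m-1\Big)\Big(\eta+\frac\kappa2\Big).
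$$

*Proof:* Suppose that $F_\Delta x=i\omega x$ with $\omega$ real. Let $u_j,v_j\in\mathbb C^m$ be the coordinates of $x$ along the annihilation and creation operators of level $j$ in (16). By (5), $x$ is neutral, which here means $|\sum u_j|=|\sum v_j|$.

Apply one unitary matrix to all the $v_j$ so that $\sum u_j+\sum v_j=0$. This changes neither $|x|$ nor $|(X_0-i\omega I)x|$. The frequencies $\pm(j-\frac12)b$ form a single progression, so Lemma 6 gives

$$
\tfrac b2|x|\le|(X_0-i\omega I)x|\le(\eta+\kappa/2)|x| .
$$

Hence $x=0$, and no $F_\Delta$ has an imaginary eigenvalue. Since $F_0+F_0^T\le0$, the matrix $F_0$ is Hurwitz. By continuity, so is every $F_\Delta$.

The upper bound follows from $\|K_0\|=(2n/m-1)b/2$. The lower bound is Theorem 1 with $\|G\|=\kappa/2$, and it is trivial if $\kappa\ge2\eta$. $\square$

### B. Guaranteed Cost

**Theorem 4.** *Fix $m$, $\gamma$, $\rho$, $c$ and $b>2\eta$. Assume (9), $N_2=0$ and $N_1N_1^\dagger\ge c^{-2}I$. For all sufficiently large $n$, the controller (16) with $\omega_0=n^{3/4}$ is robustly stabilizing. Uniformly in these systems and in $\|\Delta\|\le\eta$,*

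$$
\|\Pi-I\|=O(n^{-1/4}),\qquad\mathcal J(K,\Delta)=(1+o(1))\,\frac{\rho b^2n^3}{3m^2}.
$$

*Consequently, (1) holds for these systems.*

*Proof:* Constants may now depend on $b$. Write $F=F_\Delta$, $\hat H=K_0+\Delta$ and $\delta=\eta n^{-3/4}$. Then $(1-\delta)K_0\le\hat H\le(1+\delta)K_0$.

The geometric mean $\#$ of positive definite matrices is monotone in both arguments and commutes with congruence [15, Ch. 4]. Define

$$
\Sigma=\hat H^{-1}\,\#\,(\Omega\hat H\Omega^T).
$$

Since $K_0^{-1}\#K_0=I$, monotonicity gives $\|\Sigma-I\|\le C\delta$. Both arguments of the mean are invariant under congruence by $e^{tX_\Delta}$, so $X_\Delta\Sigma+\Sigma X_\Delta^T=0$. Therefore

$$
F\Sigma+\Sigma F^T+N^TN=Z:=-\tfrac12\big(N^TN(\Sigma-I)+(\Sigma-I)N^TN\big).\tag{17}
$$

In particular, $|y^TZy|\le C\delta|Ny|\,|y|$ for real $y$.

Let $\dot y=F^Ty$ with $y(0)$ real. By (17),

$$
\frac{d}{dt}\,y^T\Sigma y\le-\tfrac12|Ny|^2+C\delta^2|y|^2 .
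$$

With $I_T=\int_0^T|y|^2dt$, this gives

$$
|y(T)|^2+\int_0^T|Ny|^2dt\le C|y(0)|^2+C\delta^2I_T.\tag{18}
$$

Next, apply Lemma 6 separately to the annihilation and creation coordinates of each group. For all complex $w$ and real $\omega$, we obtain

$$
\tfrac b2|w|\le|(X_0^T-i\omega I)w|+C\sqrt n\,|Nw|.\tag{19}
$$

We pass to the time domain by a cutoff, as in [16]. For $T\ge2$, let $\psi(t)=\min(1,t,T-t)$ on $[0,T]$ and $\psi=0$ elsewhere. Apply (19) to the Fourier transform of $\psi y$. Since

$$
\dot y-X_0^Ty=\Delta\Omega^Ty-\tfrac12N^TNy,
$$

Plancherel's theorem gives

$$
(b/2-\eta)\|\psi y\|_{L^2}\le\|\psi'y\|_{L^2}+C\sqrt n\,\|\psi Ny\|_{L^2}.
$$

Because $\|F+F^T\|\le C$, the norm $|y|$ changes by at most a constant factor in unit time. Together with (18), this yields

$$
I_T\le C\big(|y(0)|^2+|y(T)|^2\big)+Cn\int_0^T|Ny|^2dt\le Cn|y(0)|^2+Cn\delta^2I_T .
$$

As $n\delta^2\to0$, the last term can be absorbed for large $n$. Letting $T\to\infty$ and using (18) again gives

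$$
\int_0^\infty|y|^2dt\le Cn|y(0)|^2,\qquad\int_0^\infty|Ny|^2dt\le C|y(0)|^2 .
$$

Thus $F$ is Hurwitz. By (2) and (17),

$$
|y(0)^T(\Pi-\Sigma)y(0)|=\Big|\int_0^\infty y^TZy\,dt\Big|\le C\delta\sqrt n\,|y(0)|^2 .
$$

Hence $\|\Pi-I\|\le Cn^{-1/4}$. The cost formula follows from (2), since

$$
\operatorname{Tr}K^2=(1+o(1))\frac{2b^2n^3}{3m^2},\qquad\operatorname{Tr}R=O(n).
$$

Letting $b$ decrease to $2\eta=4/\gamma$ and using Theorem 2 proves (1). $\square$

**Remark 1.** The design LMIs in Theorems 3 and 4 of both [1] and [2] imply $F_0+F_0^\dagger<0$, because they use a scalar Lyapunov matrix. In annihilation and creation coordinates, the upper left block of this matrix is $-(N_1^\dagger N_1-N_2^TN_2^\#)$. If $m<n$, the block is nonnegative on the nonzero subspace $\ker N_1$. These LMIs are then infeasible for every $\gamma$.

**Remark 2.** The cubic growth is caused by the uncertainty. If $\Delta=0$, then (19) shows that the controller (16) stabilizes the systems of Theorem 4 for any $b>0$, with $\Pi=I$. Taking $\omega_0=0$ and $b$ small gives a cost $O(n)$.

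## VI. ILLUSTRATIVE EXAMPLE

Take the parametric amplifier of [1],

$$
H_1=\tfrac i4\big((a_1^\dagger)^2-a_1^2\big),\qquad L=\sqrt\kappa\,a_1,\qquad\gamma=1,
$$

and add $n-1$ lossless modes. Let $R=I$, and let the perturbation act on all $n$ modes. By Remark 1, the design LMIs of [1], [2] are infeasible for every $n\ge2$, however large $\kappa$ is.

Theorem 3 supplies a robustly stabilizing controller for every $n$ and every $\kappa>0$. It also gives

$$
(2n-1)(2-\kappa/2)\le\inf_K\|M+K\|\le(2n-1)(2+\kappa/2).
$$

For $\kappa=0.1$ and $n=10$, the infimum lies between $37.05$ and $38.95$.

For each fixed $\kappa>0$ and $\rho>0$, Theorems 2 and 4 give

$$
\mathcal J^*=(1+o(1))\,\tfrac{16}3\rho n^3 .
$$

Increasing the loss rate does not change this term. Adding a second lossy port divides it by four.

## VII. CONCLUSION

For a fixed number of fields, uniformly bounded data and constant quadratic perturbations of all modes, every constant quadratic controller has worst-case cost at least $(1-o(1))\,16\rho n^3/(3\gamma^2m^2)$. Equally spaced frequencies attain this value for uniformly nondegenerate loss channels. The lower bounds also apply to any larger uncertainty class. The controller guarantees have been proved only for constant quadratic perturbations, and we have not determined the optimal cost for amplifying couplings.
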